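# A Square-Root Law for Missing Background Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parson, Khan and Muggleton showed that, for an inverse-square prior, $k$ missing bits of background knowledge add $(k\ln 2)/m$ to a bound on the expected error after $m$ examples. We ask how far this extends to a comparison, valid for every prior, with the error $\delta$ of the best fully informed learner. Both learners receive $m$ noise-free examples, labelled positive or negative, and $k\ge1$ missing bits means that the true prior is at most $2^k$ times the learner's. We prove that the worst-case error of the best uninformed learner has order $\min\{1,\sqrt{2^k\delta}+k/m\}$, provided that $2^k$ or $1/\delta$ is bounded by a fixed power of $m$. The lower bound needs no such proviso. Thus one missing bit can raise an error of $1/m$ to order $1/\sqrt m$, and no further. A learner given a list of $2^k$ candidate priors, each with informed error at most $\delta$, can achieve average error $O((2^k(\delta+1/m))^{2/3})$. Even with such a list, $\lceil\log_2m\rceil$ missing bits can raise the error from $1/m$ to $1/4$.

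## 1 Introduction

In Inductive Logic Programming, background knowledge determines which hypotheses have short descriptions, and so acts as a prior. A learner that lacks some background predicates is working with the wrong prior.

Parson, Khan and Muggleton [11] quantified the loss in their analysis of *theory recovery*. When the $i$th hypothesis has prior probability proportional to $1/i^2$, Muggleton [10] had bounded the expected error after $m$ examples by $(1.51+2\ln m)/m$. With $k$ bits missing, the bound of [11] is

$$\frac{1.51+2\ln m}{m}+\frac{k\ln 2}{m}.\tag{1}$$

It is tempting to read (1) as saying that missing knowledge costs $O(k/m)$ on top of the error of an informed learner. However, (1) compares two upper bounds, for one family of priors. The natural improvement would allow any prior and replace the first term by a constant multiple of the error $\delta$ that an informed learner actually achieves.

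We show that no learner satisfies such a bound. Under the hypothesis used in [11], that the two priors satisfy a one-sided ratio bound of $2^k$, the first term must be of order at least $\sqrt{2^k\delta}$ until the error becomes constant. Sampling from the posterior attains this order whenever $2^k$ or $1/\delta$ is polynomially bounded in $m$. The upper bound assumes nothing about the dimension of the concept class, the entropy of the prior, or the informed error at other sample sizes.

The closest earlier work is that of Haussler, Kearns and Schapire [4], who bound Bayesian learning curves through information gain and VC dimension, and include upper bounds for incorrect priors. Hutter [6] compares a Bayesian mixture directly with the informed predictor. His bounds in terms of $k$ are cumulative, and his bounds for a single step involve a divergence that is controlled only in the sum over steps. A cost exponential in $k$ is known for the cumulative loss of minimum description length prediction [12], but it is specific to that rule. Majumdar [8] gives lower bounds on a prior-weighted risk, and Dughmi and Pour [2] study competition with learners that know the instance distribution. We know of no earlier tight comparison with the informed Bayes error at a fixed sample size.

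Section 2 sets out the model, proves the main inequality and states the results. Section 3 constructs the domains that give the lower bounds, and Section 4 concludes. The remaining calculations for the upper bounds are in Appendices A and B.

## 2 Error Bounds Relative to an Informed Learner

### 2.1 Known Prior

**The Model** We use the average-case setting of [10, 11]. There is a countable instance space $X$ with a distribution $D_X$, and a countable class $\mathcal H\subseteq2^X$. A teacher draws a target $T\in\mathcal H$ from a prior $D_{\mathcal T}$. The learner sees $m\ge1$ instances, drawn independently from $D_X$ and labelled by membership of $T$. The error of its output $H$ is
$$d(H,T)=D_X(H\triangle T).$$
Learners may be randomised and may output any subset of $X$.

**Expected Error** Write $EE(L,D_{\mathcal T},m)$ for the expected error of a learner $L$. Its minimum over $L$ is the *informed error* $EE^*(D_{\mathcal T},m)$. The minimum is attained by a deterministic learner $L^*$, which gives each instance its more probable label under the posterior.

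The *Gibbs learner* for a prior $D$ outputs a hypothesis drawn from $D$ conditioned on consistency with the examples. When $D=D_{\mathcal T}$, its expected error is at most twice the informed error [4].

### 2.2 Unknown Prior

**The Modified Model** Incomplete background knowledge gives the learner a prior $D_{\mathcal L}$. In [11, Lemma 1], the size of the missing predicates enters through the inequality $-\log_2D_{\mathcal L}(H)+\log_2D_{\mathcal T}(H)\le k$. We adopt it as the definition of $k$ missing bits. Call $D_{\mathcal T}$ *admissible* if

$$D_{\mathcal T}(H)\le2^kD_{\mathcal L}(H)\ \text{ for all }H,\qquad EE^*(D_{\mathcal T},m)\le\delta.\tag{2}$$

The best guarantee that can be given in terms of $m$, $k$ and $\delta$ is

$$\Pi(m,k,\delta)=\sup_{X,\mathcal H,D_X,D_{\mathcal L}}\ \inf_L\ \sup_{D_{\mathcal T}\text{ admissible}}EE(L,D_{\mathcal T},m).$$

Here $L$ may depend on everything except $D_{\mathcal T}$, and an empty supremum is zero. Throughout, $K=2^k$.

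Our upper bounds rest on the following observation. If the Gibbs learner often confuses a hypothesis with a probable target, then it must sometimes confuse the same hypothesis with two different probable targets. Those two targets would also confuse the informed learner. The proof combines leave-out symmetry, as in [5], with the use of two conditionally independent runs, as in the forking lemma of cryptography [1].

Let $b_{s,r}(z)$ be the probability of at least $r$ successes in $s$ independent trials with success probability $z$.

**Lemma 1.** *Let $D_{\mathcal T}$ be admissible, and let $Z$ be the random error of the Gibbs learner for $D_{\mathcal L}$ after $m$ examples. Let $1\le r\le s$ be integers, and let $\phi(z)$ be either $(1-z)^s$ or $z^s$. Then*

$$\mathbb E\big[b_{s,r}(Z)\,\phi(Z)\big]\le K\Big(\frac sm\Big)^r+\sqrt{2sK\delta}.$$

*Proof.* Put $n=m+s$. Independently draw $H$ from $D_{\mathcal L}$ and instances $x_1,\dots,x_n,x'_1,\dots,x'_s$ from $D_X$. Given these, a *run* consists of three steps.

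1. Choose a uniformly random set $I\subseteq\{1,\dots,n\}$ of size $s$.
2. Let $V$ be the set of concepts agreeing with $H$ on the $m$ instances $x_i$, $i\notin I$. Draw $T$ from $D_{\mathcal L}$ conditioned on $V$.
3. Mark the run with probability $D_{\mathcal T}(T)/(KD_{\mathcal L}(T))$, which is at most 1 by (2).

Fix the instances and $I$. For a pair $H,T$ agreeing on the $x_i$ with $i\notin I$, the probability of drawing that pair and marking the run is

$$\frac1K\,D_{\mathcal T}(T)\,\frac{D_{\mathcal L}(H)}{D_{\mathcal L}(V)}.$$

The set $V$ is equally the set of concepts agreeing with $T$ on those instances. Hence a run is marked with probability $1/K$, independently of the instances and $I$. Conditional on marking:

- $T$ has distribution $D_{\mathcal T}$ and is independent of the instances and $I$;
- $H$ is distributed as the output of the Gibbs learner on the $m$ examples outside $I$;
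- the other $2s$ instances are independent of $(H,T)$.

Let $W=\{i\le n:x_i\in H\triangle T\}$, a subset of $I$. Let $A$ be the event that the run is marked, $|W|\ge r$, and every $x'_l$ lies outside $H\triangle T$. In the case $\phi(z)=z^s$, replace "outside" by "inside". The three facts above give

$$\Pr(A)=\frac1K\,\mathbb E\big[b_{s,r}(Z)\phi(Z)\big].\tag{3}$$

Now keep $H$ and the instances and perform a second, conditionally independent run. This gives $I'$, $T'$ and an event $A'$. By the Cauchy–Schwarz inequality, $\Pr(A\cap A')\ge\Pr(A)^2$. We bound $\Pr(A\cap A')$ from above in two cases.

*Case $W\subseteq I'$.* The set $I'$ is independent of $H$, the instances and the first run. It contains any fixed set of at least $r$ indices with probability at most $(s/n)^r$. This case therefore contributes at most $\Pr(A)(s/m)^r$.

*Case $W\not\subseteq I'$.* For $i\in W\setminus I'$, the concept $T$ differs from $H$ at $x_i$ while $T'$ does not. So $T$ and $T'$ disagree at some $x_i$ with $i\in I$.

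On the other hand, on $A\cap A'$ they agree at every $x_i$ with $i\notin I\cup I'$ and, since there are only two labels, at every $x'_l$. These make up at least $n-2s+s=m$ positions. Let $R$ consist of the first $m$ of them. Then $R$ depends only on $I$ and $I'$, and is disjoint from $I$.

Train $L^*$ on the instances in $R$. Its output is the same whether they are labelled by $T$ or by $T'$. For at least one of these two targets, it therefore misclassifies some $x_i$ with $i\in I$.

Conditional on the first run being marked, $T$ is a draw from $D_{\mathcal T}$ independent of the instances, $I$ and $I'$. By a union bound over $I$, the probability that the first run is marked and $L^*$ makes such a mistake for $T$ is at most $s\delta/K$. The same holds for the second run and $T'$. This case contributes at most $2s\delta/K$.

Altogether,
$$\Pr(A)^2\le\Pr(A)(s/m)^r+2s\delta/K,$$
so $\Pr(A)\le(s/m)^r+\sqrt{2s\delta/K}$. The lemma follows from (3). ∎

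**Expected Error**

**Theorem 1.** *Let $m\ge1$, $k\ge1$ and $0\le\delta\le1$.*

*(i) We have*
$$\Pi(m,k,\delta)\ge\frac1{16}\min\Big\{1,\ \max\Big(\sqrt{2^k\delta},\frac km\Big)\Big\}.$$

*For every $D_{\mathcal L}$ and every admissible $D_{\mathcal T}$, the expected error of the Gibbs learner for $D_{\mathcal L}$ is at most each of the following:*

*(ii) $\sqrt{8\cdot2^k\delta}+2^{k+1}/m$;*

*(iii) $C_c\big(\sqrt{2^k\delta}+k/m\big)$, provided that $2^k\le m^c$, where $C_c$ depends only on $c\ge1$;*

*(iv) $C'_\gamma\big(\sqrt{2^{(1+\gamma)k}\delta}+k/m\big)$, for any $\gamma>0$, where $C'_\gamma$ depends only on $\gamma$.*

*Proof.* Part (i) is proved in Section 3.2. For (ii), take $r=s=1$ in Lemma 1. Each of $\mathbb E[Z(1-Z)]$ and $\mathbb E[Z^2]$ is then at most $K/m+\sqrt{2K\delta}$, and their sum is $\mathbb EZ$. Parts (iii) and (iv) are proved in Appendix A. ∎

**Corollary 1.** *Let $k\ge1$ and fix $c\ge1$. If $2^k\le m^c$ or $\delta\ge m^{-c}$, then*

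$$\Pi(m,k,\delta)=\Theta\Big(\min\Big\{1,\ \sqrt{2^k\delta}+\frac km\Big\}\Big),$$

*with constants depending only on $c$. If $\delta\ge1/m$, then $\Pi(m,k,\delta)$ lies between $1/16$ and $5$ times $\min\{1,\sqrt{2^k\delta}\}$.*

*Proof.* The lower bounds follow from (i). The upper bounds are trivial if $2^k\delta\ge1$, so suppose $2^k\delta<1$. Then either hypothesis gives $2^k\le m^c$, and (iii) applies. If $\delta\ge1/m$, then $2^k/m\le2^k\delta\le\sqrt{2^k\delta}$, and (ii) gives the constant $\sqrt8+2<5$. ∎

Like the learner of [11], the learner in Theorem 1 has no description of the missing predicates. A recovery system might know more, namely the $2^k$ possible completions of its background knowledge and the prior that each induces. This improves on the square root, but it does not restore an additive bound.

**Theorem 2.** *Let $k\ge1$ be an integer. Suppose that the learner is given $2^k$ candidate priors, each with informed error at most $\delta$ after $m$ examples. Measure its expected error after $m$ examples, averaged uniformly over the candidates.*

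*(i) The Gibbs learner for the average of the candidates has error at most $C\big(2^k(\delta+1/m)\big)^{2/3}$, where $C$ is an absolute constant.*

*(ii) For every $k\le m$ and $0\le\delta\le1$, there are candidates for which every learner has error at least $\frac14\min\{1,2^k\delta\}$.*

*(iii) For $k=1$, $\delta=1/m$ and infinitely many $m$, there are candidates for which every learner has error at least $\sqrt{\ln m}/(3m)$.*

*Proof.* Part (i) is proved in Appendix B, and parts (ii) and (iii) in Section 3.3. ∎

## 3 Lower Bounds

### 3.1 The Parity Domain

Let $X=\{0,1\}^{m+1}$ with the uniform distribution, and let $\mathcal H=2^X$. For $w\in\{0,1\}^{m+1}$ put

$$H_w=\Big\{x:\sum_iw_ix_i\text{ is odd}\Big\}.$$

Thus $H_0=\emptyset$, and two distinct concepts of this form disagree on exactly half of $X$.

Each $H_w$ is defined by a layered string program similar to those used in the experiments of [11]. Start from the fact `even_0(nil)`. If $w_i=1$, level $i$ consists of the clauses

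```
even_i(zero(A)) :- even_{i-1}(A).    odd_i(zero(A)) :- odd_{i-1}(A).
even_i(one(A))  :- odd_{i-1}(A).     odd_i(one(A))  :- even_{i-1}(A).
```

If $w_i=0$, the two bodies in the second row are exchanged. The target predicate is `odd_{m+1}`. Having the first $j$ levels as background knowledge amounts to knowing the first $j$ bits of $w$.

Let $U$ be the uniform distribution on the $H_w$, and let $\Delta$ be the point mass on $\emptyset$. For $0\le j\le m$ and $v\in\{0,1\}^j$, let $U_v$ be uniform on those $H_w$ for which $w$ begins with $v$. For $0\le\eta\le1$ define

$$P_{v,\eta}=(1-\eta)\Delta+\eta U_v.$$

The next lemma is the standard counting argument for random linear equations.

**Lemma 2.** *Each $P_{v,\eta}$ has informed error at most $\eta2^{-j}$. Every learner has expected error at least $\eta/4$ under $P_{v,\eta}$, on average over $v\in\{0,1\}^j$.*

*Proof.* Given $v$, output $\emptyset$ if every label is negative, and otherwise output any consistent $H_w$ with prefix $v$. This is correct when the target is $\emptyset$. For any other target there are at most $2^{m+1-j}$ possible wrong outputs, counting $\emptyset$. Each is consistent with probability $2^{-m}$ and has error $1/2$. The expected error is therefore at most $\eta2^{-j}$.

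The average of the $P_{v,\eta}$ is $(1-\eta)\Delta+\eta U$. The $m$ observed instances span at most half of $X$ over $\mathbb F_2$. Under $U$, the label of an instance outside their span is a fair bit, given the examples. So every learner has expected error at least $1/4$ under $U$. ∎

### 3.2 Proof of Theorem 1(i)

**The term $k/m$** We use the familiar construction of [3]. Let $\ell=\min\{\lfloor k\rfloor,m\}$. Take $\ell$ instances of probability $1/(2m)$ each, and one further instance carrying the remaining probability. Let $D_{\mathcal L}$ be uniform on the subsets of the $\ell$ instances.

The point mass on any such subset is admissible, since its informed error is zero. Each of the $\ell$ instances is unseen with probability $(1-1/(2m))^m\ge1/2$. Averaging over the point masses, every learner has error at least
$$\frac{\ell}{8m}\ge\frac1{16}\min\{1,k/m\}.$$

If $\delta<2^{k-1-2m}$, this completes the proof. Indeed, in that case $\sqrt{2^k\delta}<2^{k-m}$, and convexity gives $2^{k-m}\le k/m$ for $1\le k\le m$. For $k>m$ the bound just proved is already $1/16$.

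**The term $\sqrt{2^k\delta}$** Suppose that $\delta\ge2^{k-1-2m}$. In the parity domain take $D_{\mathcal L}=\frac12(\Delta+U)$. Let $j$ be the least nonnegative integer with $2^{k-1-2j}\le\delta$, so that $j\le m$, and put

$$\eta=\min\{1,2^{k-1-j}\}.$$

Since $U_v\le2^jU$ pointwise and $k\ge1$,

$$P_{v,\eta}\le\Delta+2^{k-1}U\le2^kD_{\mathcal L}.$$

By Lemma 2, the informed error of $P_{v,\eta}$ is at most $\eta2^{-j}\le2^{k-1-2j}\le\delta$. Every $P_{v,\eta}$ is therefore admissible, and the same lemma gives $\Pi(m,k,\delta)\ge\eta/4$.

If $j=0$ then $\eta=1$. Otherwise the minimality of $j$ gives $2^{k+1-2j}>\delta$, and so $(2^{k-1-j})^2>2^k\delta/8$. In both cases $\eta/4\ge\frac1{12}\min\{1,\sqrt{2^k\delta}\}$. ∎

The square root arises because a component of small weight $\eta$ can be concentrated by a factor of about $2^k/\eta$ without violating (2). That component contributes about $\eta$ to the uninformed error, but only about $\eta^2/2^k$ to the informed error.

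### 3.3 Known Candidates

For Theorem 2(ii), take $j=k$ and $\eta=\min\{1,2^k\delta\}$ in Lemma 2. Here the missing knowledge is literally $k$ bits, namely the first $k$ levels of the program. For $m\ge2$, the choice $k=\lceil\log_2m\rceil$ and $\delta=1/m$ gives error at least $1/4$.

For Theorem 2(iii), let $D_X$ be uniform on $N$ instances. The two candidates are the uniform distributions on the subsets of even size and on those of odd size. Let $M$ be the number of unseen instances, and put
$$p=\mathbb EM=N(1-1/N)^m.$$
The average of the candidates is uniform on all subsets, so every learner has average error at least $p/(2N)$.

A learner that knows the parity identifies the target when $M\le1$, and can guess the unseen labels at random otherwise. Its expected error is at most

$$\frac{\mathbb E[M(M-1)]}{2N}=\frac{N(N-1)(1-2/N)^m}{2N}\le\frac{p^2}{2N}.$$

Let $m$ be the least integer for which $p\le(\ln N)^{-1/2}$. As $N\to\infty$ we have $m\sim N\ln N$ and $p\sim(\ln N)^{-1/2}$. Hence
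$$\frac{p^2}{2N}\sim\frac1{2m},\qquad\frac p{2N}\sim\frac{\sqrt{\ln m}}{2m},$$
and the claim holds for all large $N$. ∎

### 3.4 Scope of the Results

**The choice of learner** The Gibbs learner in Theorem 1 cannot be replaced by the rule that selects a most probable consistent hypothesis, on which the learner of [11] is based. Fix $0<\delta<1/2$. Let $D_X$ be uniform on $N$ instances and let $D_{\mathcal T}$ be uniform on the sets of size $\lfloor\delta N\rfloor$. Let $D_{\mathcal L}$ be the average of $D_{\mathcal T}$ and the uniform distribution on the sets omitting at most $m$ instances.

Then (2) holds with $k=1$, since the output $\emptyset$ has error at most $\delta$. For large $N$ the second family of sets is the smaller, so its members are the most probable hypotheses. One of them is always consistent, and each has error at least $1-\delta-m/N$.

**The sample size** Our lower bounds compare learners with the same number of examples, as (1) does, and this restriction matters. In the parity domain, the counting in Lemma 2 shows that $t$ further examples bring the error down to $\eta2^{-t}$ without knowledge of $v$. In general, under (2), the Gibbs learner with $m+t$ examples has expected error at most $3\delta+2k/t$.

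The last statement is a routine change of measure in the PAC-Bayesian style [9]. Let $H$ be the Gibbs output, let $\hat T$ be the output of $L^*$ on the first $m$ examples, and let $B$ count the mistakes of $\hat T$ on the last $t$. Since $H$ is consistent, $\hat T$ and $B$ are functions of $H$ and the instances. If the target were drawn from $D_{\mathcal L}$, then $H$ would be independent of the instances, giving
$$\mathbb E\big[2^{-B}e^{t\,d(\hat T,H)/2}\big]\le1.$$
Under $D_{\mathcal T}$ this expectation is therefore at most $2^k$. Jensen's inequality and $\mathbb EB\le t\delta$ give $\mathbb E\,d(\hat T,H)\le(2\ln2)(\delta+k/t)$. The triangle inequality adds at most $\delta$.

## 4 Conclusions

The additive form of the theory recovery bound does not extend to a comparison with the informed learner under arbitrary priors. At equal sample sizes, the best guarantee under (2) has order $\min\{1,\sqrt{2^k\delta}+k/m\}$ whenever $k\ge1$ and $2^k$ or $1/\delta$ is polynomially bounded in $m$. Posterior sampling attains it without knowing $k$ or $\delta$. Knowing the possible completions of the background knowledge improves the exponent, but a factor of order $2^k$ remains unavoidable.

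Three questions are left open. When both $2^k$ and $1/\delta$ are superpolynomial in $m$, our upper bound has $2^{(1+\gamma)k}$ in place of $2^k$. For known candidates and $\delta\ge1/m$, we have only placed the exponent of $2^k\delta$ between $2/3$ and $1$. Finally, our upper bounds do not cover learning from positive examples alone, which is the setting of the experiments in [11].

## A Proof of Theorem 1(iii) and (iv)

For $\lambda\in\{1/2,1/4,1/8,\dots\}$ put $q(\lambda)=\Pr(\lambda<Z\le2\lambda)$. Fix an integer $r\ge1$ and apply Lemma 1 with $s=r/\lambda$.

If the mean of a binomial distribution is an integer, it is also a median [7]. Hence $b_{s,r}(z)\ge1/2$ for $z\ge\lambda$. For $\lambda\le1/4$ choose $\phi(z)=(1-z)^s$, which is at least $4^{-zs}\ge16^{-r}$ when $z\le2\lambda$. For $\lambda=1/2$ choose $\phi(z)=z^s$, which is at least $4^{-r}$ when $z>\lambda$. In both cases,

$$q(\lambda)\le2\cdot16^r\left[K\Big(\frac r{\lambda m}\Big)^r+\sqrt{\frac{2rK\delta}{\lambda}}\right].\tag{4}$$

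Let $u_0\ge2^{14}$ be a constant to be chosen, and write $u=\lambda m/k$. The intervals $(\lambda,2\lambda]$ with $u<u_0$ contribute at most $2u_0k/m$ to $\mathbb EZ$ in total. For each of the others take

$$r=\Big\lceil\frac{2k}{\log_2u}\Big\rceil+4.$$

Then $r\le6k$, so $16r/(\lambda m)\le96/u\le u^{-1/2}$. Consequently

$$K\Big(\frac{16r}{\lambda m}\Big)^r\le Ku^{-r/2}\le u^{-2},\qquad16^r\sqrt{2r}\le32^r\le2^{25+10k/\log_2u}.$$

Substitution in (4) gives

$$2\lambda q(\lambda)\le\frac{4k}{mu}+2^{27+10k/\log_2u}\sqrt{K\delta\lambda}.$$

The values of $u$ form a geometric progression, so the first terms sum to at most $8k/(mu_0)\le k/m$. Therefore

$$\mathbb EZ\le(2u_0+1)\frac km+2^{27}S\sqrt{K\delta},\qquad S=\sum_{\lambda:\,u\ge u_0}2^{10k/\log_2u}\sqrt\lambda.\tag{5}$$

For (iv), take $\log_2u_0=\max\{14,20/\gamma\}$. Since $\sum_\lambda\sqrt\lambda<3$, we get $S\le3\cdot2^{\gamma k/2}$, as required.

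For (iii), take $u_0=2^{40c}$ and recall that $k\le c\log_2m$. Split $S$ at $\lambda=m^{-1/2}$.

- If $\lambda\le m^{-1/2}$, then $2^{10k/\log_2u}\le m^{1/4}$. The corresponding values of $\sqrt\lambda$ sum to at most $4m^{-1/4}$, so these terms contribute at most 4.
- If $\lambda>m^{-1/2}$, then $u^2\ge u_0\sqrt m/k\ge m^{1/4}$, because $\log_2m\le3m^{1/4}$ and $u_0\ge3c$. Hence $10k/\log_2u\le80c$, and these terms contribute at most $3\cdot2^{80c}$.

Thus $S$ is bounded in terms of $c$, and (iii) follows from (5). ∎

## B Proof of Theorem 2(i)

Let $P_1,\dots,P_K$ be the candidates and $D_{\mathcal L}$ their average. Let $Z$ be the error of the Gibbs learner for $D_{\mathcal L}$ when the candidate is chosen uniformly. Every candidate satisfies (2), so (4) holds for $Z$ by averaging. Put $\beta=K(\delta+1/m)$. We may assume that $\beta\le1$.

We first show that

$$\mathbb EZ^2\le2\beta.\tag{6}$$

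Draw $n=m+2$ instances. For $y\in\{0,1\}^n$, let $F_a(y)$ be the probability under $P_a$ that their labels are $y$, and let $F=K^{-1}\sum_aF_a$. Write $y^i$ for $y$ with its $i$th bit changed.

For $i\ne j$, the quantity $\mathbb EZ^2$ is the probability that the Gibbs learner, trained on the other $m$ positions, errs at both $i$ and $j$. This happens exactly when, for some $y$, the target has labels $y^i$ and the hypothesis has labels $y^j$. Given the instances, that pair of label vectors has probability $F(y^i)F(y^j)$ divided by the prior probability of their common training labels. The denominator is at least $\max\{F(y^i),F(y^j)\}$. Summing over $i\ne j$ and adding the nonnegative diagonal terms gives

$$n(n-1)\,\mathbb EZ^2\le\mathbb E\sum_y\sum_{i,j}\min\{F(y^i),F(y^j)\}.\tag{7}$$

Fix $y$ and let $N_a(t)=|\{i:F_a(y^i)>t\}|$. The minimum of two nonnegative numbers is subadditive in each argument. Together with the Cauchy–Schwarz inequality, this gives

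$$\begin{aligned}\sum_{i,j}\min\{F(y^i),F(y^j)\}&\le\frac1K\sum_{a,b}\sum_{i,j}\min\{F_a(y^i),F_b(y^j)\}\\&=\frac1K\int_0^\infty\Big(\sum_aN_a(t)\Big)^2dt\\&\le\sum_a\int_0^\infty N_a(t)^2\,dt\\&=\sum_a\sum_{i,j}\min\{F_a(y^i),F_a(y^j)\}.\end{aligned}$$

After summing over $y$, the terms with $i=j$ total $Kn$.

For $i\ne j$, train the optimal learner for $P_a$ on the other $m$ positions. It makes the same prediction at position $i$ for $y^i$ as for $y^j$, and is wrong for one of them. Each unordered pair $\{y^i,y^j\}$ occurs for two values of $y$, so

$$\mathbb E\sum_y\min\{F_a(y^i),F_a(y^j)\}\le2\delta.$$

Inequality (7) now gives $\mathbb EZ^2\le K/(m+1)+2K\delta$, which proves (6).

Finally put $\Lambda=\beta^{1/3}$ and split $\mathbb EZ$ over the intervals $(\lambda,2\lambda]$ of Appendix A. Those with $\lambda>\Lambda$ contribute at most $\mathbb EZ^2/\Lambda\le2\beta^{2/3}$. Those with $\lambda<\sqrt K/m$ contribute at most $2\sqrt K/m\le2\beta$. For the rest, (4) with $r=2$ gives

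$$2\lambda q(\lambda)=O\Big(\frac K{\lambda m^2}+\sqrt{K\delta\lambda}\Big).$$

Summing these two geometric series gives $O(\sqrt K/m+\sqrt{K\delta\Lambda})=O(\beta^{2/3})$. ∎
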